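# Pooling and Recovery Simulate Every Token Sparsifier That Works on All Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Token sparsification replaces the $N$ tokens of an image by a few semantic tokens. In STViT-R these tokens are generated by pooling and cross-attention, and a recovery module writes them back to the image. It has been unclear (i) whether such simple operations can match an arbitrary sparsification method, (ii) whether recovery matters for classification, and (iii) how many rounds of generation and recovery are needed. We study these questions for randomized finite-precision networks with unrestricted feed-forward maps.

Suppose that tokens have at most $s$ bits, and that every set of positions, contiguous or not, has an $s$-bit summary that preserves the answer to a task. We assume no permutation invariance and no relation between the summaries of different sets. We prove that $L$ rounds with $N^{1/L}\,\mathrm{poly}(s,\log N)$ semantic tokens solve the task on each image with high probability, and never return a wrong answer. If exchanging one region for another with the same summary costs error $\eta$, the network has error at most $N^2\eta$. The result extends to dense prediction. For every fixed $L$ the exponent $1/L$ is optimal, however many cross-attention layers each round contains. In particular, a network that reads the image only through cross-attention and never writes back can need $\Omega(N)$ bits where polylogarithmically many suffice with recovery.

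## 1. Introduction

Self-attention lets every pair of image tokens interact. A sparsified transformer instead passes global information through a small set of tokens. Chang et al. [1] generate this set with a semantic token generation module (STGM) made of spatial pooling and cross-attention. Their STViT discards the image tokens afterwards. Their STViT-R keeps them and alternates the STGM with a recovery module, in blocks called dumbbell units.

They justify the design by showing that attention recovers the centers of a separated Gaussian mixture from a suitable initialization. Their underlying claim is much broader: when a few tokens can stand in for many, ordinary pooling and attention can produce those tokens. This claim faces three difficulties.

- A good summary may be an arbitrary nonlinear function of a region, whereas pooling adds features of single tokens.
- Each position may play a different role, so tokens cannot be permuted or copied.
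- One rare token may decide the answer, so an argument about typical tokens is insufficient.

We prove the claim, as a statement about expressive power, for tasks in which *every* region has a short summary that is exact or very accurate. The main step shows that such summaries force an additive structure. A small part of the image can be rewritten, without changing the answer, into a bank of counters. Changing almost any other token to a reference value then acts on the counters by a translation. Translations add, so they can be pooled. The appropriate counters depend on the image, and the recovery module tells the image tokens which ones were found.

Our results are as follows.

1. With $s$-bit tokens and summaries, $L$ dumbbell units and $N^{1/L}\mathrm{poly}(s,\log N)$ semantic tokens suffice (Theorem 1), also for dense prediction (Corollary 3).
2. For fixed $L$, some classification task with exact $O(\log N)$-bit summaries needs $\Omega(N^{1/L})$ bits of attention queries and outputs in some unit (Theorem 2). A deeper STGM does not help.

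Theorem 1 also has a consequence outside vision. A Boolean function with polynomial-width ordered binary decision diagrams (OBDDs) in every variable order can be computed, with zero error, by polylogarithmically many randomized adaptive linear queries (Corollary 2).

## 2. Related work

**Latent tokens.** Perceiver [2] reads a fixed input repeatedly through cross-attention. Set Transformer [3], STViT-R [1] and recent core-token architectures [4] also update the input tokens. Theorem 2 separates these two designs. Deep Sets [5] represents symmetric functions by sums, but does not bound the size of the sum by that of the best summary. As in Sanford et al. [6], we leave feed-forward maps unrestricted and count the information passing through attention.

**Token sparsification with guarantees.** Attention coresets [7] give nearly optimal subsets of tokens for one attention head with bounded queries. Our question concerns arbitrary tasks: short summaries are assumed to exist, and a fixed architecture has to match them.

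**Summaries and linear sketches.** The closest results come from streaming and communication complexity.

- Feldman et al. [8] turn streaming algorithms for symmetric functions into merge procedures. Their merge operation is arbitrary.
- Turnstile streaming algorithms can be turned into linear sketches under various conditions [9, 10, 11].
- Two-party protocols for XOR and AND functions can be turned into decision trees with the corresponding queries [12, 13]. These protocols may be interactive, which our hypothesis does not allow.
- Multipass linear sketches are known for geometric LP-type problems [14].

These results start from symmetry or from an algebraic operation on the input. Here the additive structure has to be constructed. In this respect Theorem 1 resembles Debreu's theorem [15] that continuous preferences separable over every set of coordinates are additive. To our knowledge, no worst-case simulation by sums was known for arbitrary functions with short summaries on all subsets.

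**Techniques.** We obtain relations from collisions of summaries, as in [9, 11]. Learning from a sample and listing the exceptions follows Clarkson [16], and our analysis of it uses double sampling [17]. We use the Steinitz lemma [18] as it is used in integer programming [19]. The lower bound combines round elimination [20], the cut-and-paste identity [21] and the direct-sum conditioning of [22].

## 3. Method

Section 3.1 gives the model and the main theorem. Section 3.2 constructs the network, and Section 3.3 treats dense prediction. The longer proofs are in the appendix. Logarithms are in base two.

### 3.1. Sparsifiers and dumbbell networks

**Sparsifiers.** An image is $x\in\Sigma^N$, where $\Sigma$ is finite. A region is any set $S\subseteq[N]$. An *$s$-bit sparsifier* is a family of arbitrary maps
$$\sigma_S:\Sigma^S\to\{0,1\}^s,\qquad S\subseteq[N].$$
A task $f$ maps images to a metric space. It is *$\eta$-stable* under $\sigma$ if, for all $S$ and all $z\in\Sigma^{[N]\setminus S}$,
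$$\sigma_S(u)=\sigma_S(v)\ \Longrightarrow\ \operatorname{dist}\big(f(u,z),f(v,z)\big)\le\eta .$$

**Overall architecture.** A network has $N$ image tokens and $M$ semantic tokens, with $C$ channels of $p$-bit fixed-point numbers. Image token $i$ starts from $(i,x_i)$. A *dumbbell unit* has three parts.

1. The STGM has one or more cross-attention layers. Queries come from the semantic tokens, and each image token supplies its own keys and values. The image tokens are not updated.
2. An arbitrary map is applied to the semantic tokens jointly. Such maps are also allowed between STGM layers.
3. In the recovery module, each image token attends to the semantic tokens and updates its state.

Tokenwise maps are arbitrary and may depend on the position. Softmax attention is evaluated exactly and then rounded. A global answer is read from the semantic tokens of the last unit. A randomized network is a distribution over networks of one size, chosen independently of the image.

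**Theorem 1.** *Let $N\ge2$, $s,L\ge1$, $|\Sigma|\le2^s$ and $0<\delta<1$. Put*
$$\lambda=\lceil s+\log N+\log(1/\delta)\rceil+10 .$$
*For every $s$-bit sparsifier $\sigma$ there is a randomized network with at most $L$ dumbbell units, one attention layer per STGM, and*
$$M=O(\lambda^8N^{1/L}+\lambda^{16}),\qquad C,p\le\lambda^{O(1)},$$
*with the following property. On each image $x$ it aborts with probability at most $\delta$. Whenever it does not abort, its semantic tokens determine an image $\tilde x$ such that*
$$\operatorname{dist}\big(f(x),f(\tilde x)\big)\le N^2\eta$$
*for every $\eta\ge0$ and every task $f$ that is $\eta$-stable under $\sigma$.*

The network depends on $\sigma$ but not on $f$. Taking $L=\lceil\log N/\log\lambda\rceil$ gives $\lambda^{O(1)}$ semantic tokens. For real-valued summaries with a Lipschitz decoder, the factor $N^2$ costs only a logarithm.

**Corollary 1.** *Suppose that for each region $S$ we can write $f(u,z)=g_S(h_S(u),z)$, where $h_S(u)\in[0,1]^b$ and $g_S$ is $\gamma$-Lipschitz in its first argument for the maximum norm. Then for any $\varepsilon>0$, Theorem 1 gives error at most $\varepsilon$ with*
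$$s=\lceil\log|\Sigma|\rceil+b\,\lceil\log(2+\gamma N^2/\varepsilon)\rceil .$$

*Proof.* Let $\sigma_S(u)$ name the cube containing $h_S(u)$ in a grid of side at most $\varepsilon/(\gamma N^2)$. ∎

### 3.2. Semantic token generation

We use the parameters
$$k=2\lambda^3,\quad n=100\lambda^8,\quad m=2\lambda n,\quad K=\max\{4n,\lceil N^{1/L}\rceil\},\quad M=nK.$$
Decrease $L$ to the least integer with $K^L\ge N$, so that $L\le\lambda$. Put $\Delta_\ell=N(4n)^{\ell-1}$. Since $K^{L-1}<N$, we have $\Delta_L<N^2$.

**Replacements.** A *replacement* in $u\in\Sigma^P$ chooses $S\subseteq P$ and changes $u_S$ to another assignment with the same summary. Let $d(u,v)$ be the least number of replacements leading from $u$ to $v$. This is a metric, possibly infinite, and
$$d\big((u,z),(v,z)\big)\le d(u,v).\tag{1}$$
To prove Theorem 1 it suffices to find $\tilde x$ with $d(x,\tilde x)\le N^2$.

**Switches.** A *switch* $e=(i,e^0,e^1)$ is a position together with two symbols, which may coincide. Let $T$ be a tuple of switches at distinct positions. A pattern $u\in\{0,1\}^T$ selects one symbol of each switch, giving an assignment $T^u$. We say that $T$ *expresses* a switch $e$ at another position if
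$$d\big((e^0,T^u),(e^1,T^v)\big)\le1\quad\text{for some patterns }u,v.\tag{2}$$
By (1), this remains true when switches at further positions are added to $T$.

**Token features.** Fix a tuple $T$ of at most $k$ switches and a reference image $y$. Consider a symbol $a$ at a position $i$ outside $T$. Call it *ordinary* if $T$ expresses $(i,a,y_i)$. In that case fix $u,v$ as in (2), and set
$$\varphi_i(a)=v-u\in\{-1,0,1\}^T.$$
Otherwise call it *exceptional*. Number the pairs $(i,a)$ by distinct integers $g=g(i,a)\in[N2^s]$, and define
$$\psi_i(a)=\begin{cases}(\varphi_i(a);\,0,\dots,0)&\text{if }a\text{ is ordinary at }i,\\ (0;\,1,g,g^2,\dots,g^m)&\text{if }a\text{ is exceptional at }i.\end{cases}$$

The *sketch* of $z\in\Sigma^W$ is $\sum_{i\in W}\psi_i(z_i)$. One coordinate counts the exceptional tokens, and we call the sketch *light* if this count is at most $m$. By Newton's identities, a light sketch determines the exceptional positions and their symbols.

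**Lemma 1 (linearization).** *Let $S_1,\dots,S_n$ be disjoint regions, and let $\mathcal A_j\subseteq\Sigma^{S_j}$ be nonempty. There are an index $j^*$, a tuple $T$ of at most $k$ switches at distinct positions of $\bigcup_{j\ne j^*}S_j$, and an assignment $\alpha\in\prod_j\mathcal A_j$ with the following properties.*

*(a) $T$ expresses $(i,u_i,v_i)$ for all $i\in S_{j^*}$ and $u,v\in\mathcal A_{j^*}$.*

*(b) Let $y$ be any reference image and $W$ any region disjoint from the $S_j$. If $z,z'\in\Sigma^W$ have the same light sketch, then*
$$d\big((\alpha,z),(\alpha,z')\big)\le(4k+2)|W| .$$

**Cells, windows and groups.** Each position independently joins one *cell* $W_{\ell,j,h}$, where $\ell\in[L]$, $j\in[n]$ and $h\in[K]$. The probability of this cell is $\pi_\ell=K^{\ell-1}\pi_1$, normalized by $M\sum_\ell\pi_\ell=1$. Define the *windows* and *groups*
$$S_{\ell,j}=\bigcup_hW_{\ell,j,h},\qquad G_\ell=\bigcup_jS_{\ell,j}.$$
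Then $\pi_1\le1/N$, and a window of $G_\ell$ has the same density as a cell of $G_{\ell+1}$. Subscripts $<\ell$ and $\le\ell$ denote restriction to the corresponding groups.

**Lemma 2 (reference lists).** *For each $\ell$ there is a random list $\mathcal Y_\ell$ of $2^{sn+2\lambda}$ images, independent of the cells, with the following property. For each $x$, with probability at least $1-2^{-2\lambda}$, some $y\in\mathcal Y_\ell$ has the same summary as $x$ on all $n$ windows of $G_\ell$.*

The cells and the lists are the random choices built into the network.

**Dumbbell unit.** In the first unit all tokens count as exceptional. Each later unit uses the pair $(T,y)$ sent by its predecessor. Unit $\ell$ proceeds as follows.

1. **Pool.** Compute the sketch of $x$ on each of the $M$ cells of $G_\ell$. Abort if one is not light.
2. **Decode.** For each of these cells $W$, let $\tilde x_W$ be the lexicographically first assignment with the same sketch. Stop here if $\ell=L$.
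3. **Plan.** For $S_j=S_{\ell,j}$, put
$$\mathcal A_j=\Big\{u\in\Sigma^{S_j}:\ d\big((\tilde x_{<\ell},u),(\tilde x_{<\ell},\tilde x_{S_j})\big)\le\Delta_\ell\Big\}.\tag{3}$$
Take $T$ from Lemma 1, and take the first $y\in\mathcal Y_\ell$ with $y_{S_j}\in\mathcal A_j$ for all $j$. Abort if there is no such $y$.
4. **Recover.** Send $T$ and the index of $y$ to all image tokens.

The semantic tokens store the sketches, from which $\tilde x$ can be recomputed. The network reads the image only through sums.

**Corollary 2.** *Suppose that $f:\{0,1\}^N\to\{0,1\}$ has a levelled OBDD of width at most $2^s$ in every variable order. Then a randomized decision tree computes $f$ with $\lambda^{O(1)}$ queries, each returning a linear form in $x$ with $\lambda^{O(1)}$-bit integer coefficients. The tree never errs, and it aborts with probability at most $\delta$.*

*Proof.* Take an order beginning with $S$, and let $\sigma_S(u)$ be the node reached after reading $u$. Then $f$ is $0$-stable. On a binary alphabet each $\psi_i$ is affine, so each pooled coordinate is a linear form plus a known constant. Use $L=\lceil\log N\rceil$. ∎

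### 3.3. Downstream tasks

A dense task has an output $f_i(x)$ at each position. Call it $\eta$-stable if a replacement on $S$ changes $f_i$ by at most $\eta$ for every $i\notin S$. Outputs inside $S$ may change arbitrarily.

**Corollary 3.** *Under the hypotheses of Theorem 1, let a dense task be $\eta$-stable under $\sigma$. A randomized network with the size bounds of Theorem 1 aborts with probability at most $\delta$ on each image. Otherwise, after its last recovery module, every image token $i$ determines $f_i(x)$ within $N^2\eta$.*

## 4. Ablation study

We now ask which parts of the construction are necessary. The answers are lower bounds, and we report no experiments.

**Settings.** The *bandwidth* of a unit is the total number of bits in the queries and outputs of its STGM, over all heads and layers. The networks of Theorem 1 have bandwidth $N^{1/L}\lambda^{O(1)}$.

To allow local attention, we strengthen the model. In a network with *receptive field $w$*, the keys and values at position $i$ may depend on the input tokens at $w$ fixed positions and on all semantic tokens of earlier units. Section 3.1 has $w=1$.

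**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. Let $w,L,K$ be positive integers with $K\ge C_0wL$, and let $N=K^L$. There is a Boolean task that is $0$-stable under an $s$-bit sparsifier, where $|\Sigma|\le2^s$ and $s=O(wL^2\log N)$, with the following property. If a randomized network with $L$ units and receptive field $w$ is correct on each image with probability at least $2/3$, then some unit has bandwidth at least*
$$\frac{N^{1/L}}{10^4L^2}.$$

The task asks whether the tokens can be covered by $L$ classes from a fixed dictionary and one even outlier symbol.

**Number of dumbbell units.** For fixed $L$ and $w=1$, the two theorems determine the worst-case bandwidth for tasks with exact $O_L(\log N)$-bit summaries. It is $N^{1/L}$, up to polylogarithmic factors.

**The recovery module.** For $L=1$ nothing is written back before the answer is read. The bandwidth is then $\Omega(N)$, whatever the depth of the STGM. For polylogarithmic $w$, Theorem 1 solves the same task with $O(\log N/\log\log N)$ units of polylogarithmic bandwidth. The lower bound does not cover a base module with global self-attention.

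**Scattered regions.** Summaries of intervals alone do not permit a simulation by sums. The function $\sum_ix_{2i-1}x_{2i}\bmod2$ has constant-size summaries on intervals. Two parties holding the odd and the even positions can simulate any sequence of pooled sums. These sums must therefore have $\Omega(N)$ bits in total, by the inner-product lower bound [23].

## 5. Conclusion

When every region has a short and sufficiently accurate summary, pooling and recovery can generate semantic tokens that preserve the task. The worst-case cost has exponent exactly $1/L$ in the number of image tokens.

These results concern expressive power. Our feed-forward maps use exhaustive search, the polynomial overhead is large, and nothing is claimed about training. It remains open whether the randomness or the error factor $N^2$ can be removed, and whether summaries can be replaced by interactive protocols across every cut.

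## Appendix

### A.1. Linearization: proof of Lemma 1

Call the regions $S_j$ windows, and put
$$H_j=\{(i,u_i,v_i):\ i\in S_j,\ u,v\in\mathcal A_j\},\qquad t=6k,\qquad r=24\lambda^7.$$
Since $s+1\le\lambda$, we have
$$|H_j|\le N4^s<e^{2\lambda},\qquad k(1+ts)\le r,\qquad n>2s(2r+1).$$

**Collisions.** Among any $s+1$ switches at distinct positions, one is expressed by the others. Indeed, two of the $2^{s+1}$ patterns have the same summary, and we take a switch on which they differ.

**Rich windows.** Let $J\subseteq[n]$. Call $j\in J$ *rich in $J$* if the following holds for every nonempty $E\subseteq H_j$ and every $B\subseteq[n]$ with $|B|\le r$. There is a tuple of $s$ switches, taken from sets $H_{j'}$ with distinct indices $j'\in J\setminus(B\cup\{j\})$, that expresses at least $|E|/(s+1)$ members of $E$.

*Claim. At most $s(2r+1)$ members of $J$ are not rich in $J$.*

For each such member $j$, fix a violating pair $(E_j,B_j)$. Join two of them, $j$ and $j'$, if $j'\in B_j$ or $j\in B_{j'}$. This graph has average degree at most $2r$. If the claim fails, Turán's theorem gives an independent set $I$ of size $s+1$.

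Choose $e_j\in E_j$ uniformly and independently for $j\in I$. One of these switches is always expressed by the others. Hence, for some fixed $j$, this happens to $e_j$ with probability at least $1/(s+1)$. By averaging, some fixed choice of the other $s$ switches expresses at least that fraction of $E_j$. Their indices avoid $B_j\cup\{j\}$, a contradiction. This proves the claim.

**Choice of $T$.** Let $J$ be the set of indices rich in $[n]$. Then $|J|>s(2r+1)$, so some $j^*\in J$ is rich in $J$.

Start with $T$ empty. Apply the richness of $j^*$ repeatedly, with $E$ the members of $H_{j^*}$ not yet expressed and $B$ the windows already used. Each application adds $s$ switches to $T$ and multiplies $|E|$ by at most $1-1/\lambda$. After at most $2\lambda^2$ applications, $E$ is empty. Thus $|T|\le k$, and (a) holds.

**Counters.** Every $e\in T$ comes from a window that is rich in $[n]$. Apply richness with $E=\{e\}$, again excluding all windows already used. Repeating this gives tuples $C_{e,1},\dots,C_{e,t}$, each of which expresses $e$. Over all $e\in T$ we use at most $k(1+ts)\le r$ windows, so every application is permitted. Each used window contributes exactly one switch.

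By (2), each $C_{e,h}$ has two patterns, which we name *full* and *empty*, such that
$$d\big((e^0,\text{full}),(e^1,\text{empty})\big)\le1.\tag{4}$$
For $b\in[t]^T$ and $u\in\{0,1\}^T$, define an assignment $Q(b,u)$ to the used positions. For each $e\in T$:

- the switch $e$ shows $e^{u_e}$;
- the first $b_e-u_e$ tuples $C_{e,h}$ are full;
- the remaining tuples are empty.

Write $Q(b)=Q(b,0)$. Applying (4) once for each $e$ with $u_e=1$ gives
$$d\big(Q(b),Q(b,u)\big)\le k.\tag{5}$$

Let $b^0=(3k,\dots,3k)$. The assignment $Q(b^0)$ prescribes at most one symbol in each window $S_j$. By the definition of $H_j$, some member of $\mathcal A_j$ has that symbol at that position. Therefore $Q(b^0)$ extends to some $\alpha\in\prod_j\mathcal A_j$.

**Translations.** Let $a$ be ordinary at $i\in W$, with $\varphi_i(a)=v-u$. The replacement in (2) changes $(a,T^u)$ to $(y_i,T^v)$ and leaves every $C_{e,h}$ unchanged. It thus takes $(Q(b,u),a)$ to $(Q(b+v-u,v),y_i)$. Together with (5), this gives
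$$d\big((Q(b),a),(Q(b+\varphi_i(a)),y_i)\big)\le2k+1\tag{6}$$
whenever $b$ and $b+\varphi_i(a)$ lie in $[t]^T$.

**Ordering the changes.** Let $z,z'$ have the same light sketch. They have the same exceptional positions and agree there. On the other positions of $W$, the vectors
$$\theta_i=\varphi_i(z_i)-\varphi_i(z'_i)$$
have maximum norm at most $2$ and sum to zero.

The Steinitz lemma [18] states that vectors of norm at most one with sum zero, in a normed space of dimension at most $k$, can be ordered so that all partial sums have norm at most $k$. Order the positions so that the partial sums of the $\theta_i$ have maximum norm at most $2k$.

Starting from $(\alpha,z)$, visit the positions in this order. At position $i$, change $z_i$ to $y_i$ by (6), and then change $y_i$ to $z'_i$ by (6) in reverse. The counter vector moves by $\theta_i$. It always stays within $2k+1$ of $b^0$, and hence inside $[t]^T$. At the end it equals $b^0$, so we have reached $(\alpha,z')$. We used at most $(4k+2)|W|$ replacements, which proves (b). ∎

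### A.2. Semantic token generation: proofs of Lemma 2 and Theorem 1

**Reference lists.** Put $R=2^{sn+2\lambda}$. Fix a distribution $\mu$ on images, and draw $x$ and the $R$ list entries independently from $\mu$. For fixed windows, the summaries divide the images into at most $2^{sn}$ classes, with masses $\mu_c$. The list misses the class of $x$ with probability
$$\sum_c\mu_c(1-\mu_c)^R\le2^{sn}/R=2^{-2\lambda}.$$
Now consider the finite game in which one player chooses a list, the other chooses $x$, and the loss is the probability of a miss over the cells. Against every $\mu$, some list has loss at most $2^{-2\lambda}$. The minimax theorem gives a distribution on lists with this bound for every $x$. This proves Lemma 2. ∎

**Correctness.** Suppose that the network reaches the decoding step of unit $\ell$. We show by induction that, for every union $U$ of cells of $G_\ell$,
$$d\big((\tilde x_{<\ell},x_U),(\tilde x_{<\ell},\tilde x_U)\big)<\Delta_\ell,\qquad d(x_{\le\ell},\tilde x_{\le\ell})\le\Delta_\ell.\tag{7}$$
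For $\ell=1$ all tokens are exceptional, so decoding is exact.

For the inductive step, let $\alpha$ be the assignment given by Lemma 1 in unit $\ell$. Changing one window at a time, and using (1) and (3), gives
$$d\big(\tilde x_{\le\ell},(\tilde x_{<\ell},\alpha)\big)\le n\Delta_\ell.$$
Let $U$ be a union of cells of $G_{\ell+1}$. Move to $\alpha$, apply Lemma 1(b) to each cell of $U$, and move back. We obtain
$$d\big((\tilde x_{\le\ell},x_U),(\tilde x_{\le\ell},\tilde x_U)\big)\le2n\Delta_\ell+(4k+2)N\le3n\Delta_\ell.\tag{8}$$
This is the first part of (7) for $\ell+1$. Taking $U=G_{\ell+1}$ and using the inductive hypothesis gives
$$d(x_{\le\ell+1},\tilde x_{\le\ell+1})\le\Delta_\ell+3n\Delta_\ell\le\Delta_{\ell+1}.$$
In particular, every run that does not abort has $d(x,\tilde x)\le\Delta_L<N^2$.

**Probability of aborting.** Fix $x$. For a tuple $T$ and an image $y$, let $E(T,y)$ be the set of positions $i$ outside $T$ at which $x_i$ is exceptional. This set does not depend on the cells. We exclude three events.

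1. The conclusion of Lemma 2 fails for some $\ell$. This has probability at most $L2^{-2\lambda}$.
2. Some cell of $G_1$ has more than $m$ positions. This has probability at most $M(N\pi_1)^m/m!\le M/m!$.
3. For some $\ell<L$, some $y\in\mathcal Y_\ell$ and some tuple $T$ of at most $k$ switches, $E(T,y)$ misses a window $S$ of $G_\ell$ but has more than $m$ elements in a cell $W$ of $G_{\ell+1}$.

For the third event, fix the lists, $T$, $y$ and the indices of $S$ and $W$. Condition on $E(T,y)\cap(S\cup W)$. Since $S$ and $W$ have equal density, each element of this set independently lies in $W$ with probability $1/2$. So this choice contributes probability at most $2^{-m}$. There are at most $(N4^s+1)^k\le2^{2\lambda k}$ tuples $T$. Hence the third event has probability at most
$$L\,nM\,2^{2\lambda k+sn+2\lambda-m}.$$
We have $M\le4n^2N$ and $m-sn\ge100\lambda^9$. The last two events therefore have total probability at most $2^{-2\lambda}$. All three together have probability at most
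$$2\lambda\,2^{-2\lambda}\le\delta.\tag{9}$$

Suppose that none occurs. The first sketches are then light. Assume that the network has decoded $G_\ell$, where $\ell<L$. By (7), $x_{S_j}\in\mathcal A_j$ for all $j$. The inequality in (7) is strict, so any assignment with the same summary as $x_{S_j}$ also lies in $\mathcal A_j$. Hence the planning step finds some $y$.

Both $x$ and this $y$ restrict to members of $\mathcal A_{j^*}$. By Lemma 1(a), $E(T,y)$ misses $S_{j^*}$. Since the third event does not occur, all sketches of the next unit are light. By induction the network never aborts.

**Implementation by attention.** Number the cells of $G_\ell$ by $1,\dots,M$. Let $\beta_i$ be the number of the cell containing $i$, with $\beta_i=0$ for $i\notin G_\ell$. Image token $i$ has key $(\beta_i,\beta_i^2)$. Its value is $\psi_i(x_i)$ if $i\in G_\ell$, and zero otherwise. Semantic token $j$ has query $A(2j,-1)$, where $A=4\lambda m$.

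Up to a constant independent of $i$, the score is $-A(\beta_i-j)^2$. If cell $j$ is nonempty, its positions receive equal weights, and the other positions receive total weight at most $Ne^{-A}$. Value coordinates are integers of magnitude at most $2^{\lambda m}$. The cell size is built into the network. With $p=O(\lambda m)$, multiplying the attention output by the cell size and rounding gives the sketch exactly. Empty cells are ignored.

Each semantic token stores at most $L$ sketches. For recovery, all semantic tokens carry the same value, which encodes $T$ and the index of $y$ in $\lambda^{O(1)}$ bits. Attention copies this value to every image token. This completes the proof of Theorem 1. ∎

### A.3. Dense prediction: proof of Corollary 3

Consider a run that does not abort and a position $i$ in a cell $W$ of $G_L$. In the last recovery module, token $i$ attends to the semantic token of $W$, using scores of the kind above. It receives the sketch of $x_W$ and the summary of $\tilde x_{[N]\setminus W}$.

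The token subtracts $\psi_i(x_i)$ and obtains the sketch of $x_{W\setminus\{i\}}$, which is light. It chooses an assignment $z$ on $W\setminus\{i\}$ with this sketch, and an assignment $z'$ on $[N]\setminus W$ with the received summary.

If $L>1$, apply the proof of (8) with $W\setminus\{i\}$ in place of $W$. If $L=1$, decoding is exact. In both cases, as assignments on $[N]\setminus\{i\}$,
$$d\big(x_{[N]\setminus\{i\}},(\tilde x_{[N]\setminus W},z)\big)\le\Delta_L.$$
One more replacement leads to $(z',z)$. None of these replacements involves $i$. Therefore $f_i(x_i,z',z)$ is within $(\Delta_L+1)\eta\le N^2\eta$ of $f_i(x)$.

Each position lies in $G_L$ with probability at least $1/2$. Perform $2\lambda$ independent runs in parallel heads. Abort if a run aborts, or if some position lies in the last group in no run. By (9), this has probability at most $(4\lambda^2+N)2^{-2\lambda}\le\delta$. ∎

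### A.4. The lower bound: proof of Theorem 2

Notation in this subsection is local. Let $B$ bound the bandwidth of every unit. We may assume $B\le N$. Put
$$\rho=N^3,\qquad q=2N^{16},\qquad D=q^{w+2},\qquad c=4w+12,\qquad\Sigma=[q].$$
We take $C_0$ large, so $N$ is large and $K-1\ge cL+2$.

**The task.** A *dictionary* is an indexed family of $LD$ subsets of $[q]$, called classes. It is *good* if any two classes share fewer than $c$ symbols. A *cover* of $A\subseteq[q]$ consists of at most $L$ classes and one even symbol whose union contains $A$. Define $f(x)=1$ if the set of symbols of $x$ has a cover, and $f(x)=0$ otherwise.

Fix a good dictionary, and let $A$ be the set of symbols in a region. Call a class *forced* if it contains at least $cL+2$ symbols of $A$. Every cover of $A$ uses every forced class, since otherwise it covers at most $L(c-1)+1$ of those symbols.

Let $A^\circ$ consist of the symbols of $A$ outside the forced classes. If more than $L$ classes are forced, or if $|A^\circ|>L(cL+1)+1$, then $A$ has no cover, and the summary records only this fact. Otherwise the summary lists the forced classes and $A^\circ$. It has $O(wL^2\log N)$ bits and determines the set of covers of $A$. The covers of a union are the common covers of its parts, so $f$ is $0$-stable.

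**The hard distribution.** A *level-$\ell$ table* is an array $R=(R_1,\dots,R_K)$ of independent uniform symbols, in which each *slab* $R_j$ has $K^{\ell-1}$ rows and $\rho$ columns. A *draw* from a slab selects one entry of each row, uniformly and independently.

Let $X_0$ be a uniform symbol, and let $Y_0$ be empty. Given $(X_{\ell-1},Y_{\ell-1})$, take $D$ fresh level-$\ell$ tables $R^1,\dots,R^D$ and independent uniform indices $\kappa\in[D]$ and $J\in[K]$. Put
$$Y_\ell=(Y_{\ell-1},R^1,\dots,R^D).$$
The image $X_\ell$ has $K$ blocks. Block $J$ is $X_{\ell-1}$, and each other block $j$ is a draw from $R^\kappa_j$. Marginally, $X_\ell$ is uniform on $[q]^{K^\ell}$.

Each table in $Y_L$ defines a class, namely its set of at most $N^4$ entries. The resulting dictionary fails to be good with probability at most
$$(LD)^2(N^8/q)^c\le q^{2w+5-c/2}=1/q.$$
Except with probability $(N^2+LN^4)/q$, the tokens of $X_L$ are distinct and $X_0$ lies in none of the $L$ selected classes. Each selected class then contains at least $K-1$ of the tokens and is forced. Thus, with probability $1-O(1/N)$, we have $f(X_L)=1$ exactly when $X_0$ is even.

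**From networks to protocols.** In the level-$\ell$ problem, Alice holds $X_\ell$, Bob holds $Y_\ell$, and Bob must output the parity of $X_0$. A protocol has $\ell$ phases. In each phase Bob sends a *long message*, after which the players exchange $B$ bits interactively.

Suppose that every good dictionary has a network of bandwidth at most $B$ with success probability at least $2/3$. Bob samples the network for his dictionary and maintains its semantic tokens. At the start of a unit he sends its dimensions and the lookup tables of its keys and values. This takes at most $\Lambda=2N^2q^w$ bits. The tables stay fixed during the unit, because the STGM does not update the image tokens. Bob then sends the queries, and Alice returns the rounded attention outputs. This solves the level-$L$ problem with probability at least $2/3-O(1/N)$.

**Lemma 3.** *Let $\Psi$ be a string of at most $b$ bits, generated from $Y_\ell$ and independent randomness. Let $U$ be an independent uniform element of $[q]^{K^\ell}$. Then $(\Psi,X_\ell)$ and $(\Psi,U)$ are within total variation distance $\sqrt{b/D}$.*

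*Proof.* The tables are independent. Each is selected with probability $1/D$, independently of the tables and $\Psi$. Order the tables and expand their mutual information with $\Psi$ by the chain rule. By independence, omitting unselected tables from the conditioning can only decrease each term. So the information between $\Psi$ and the selected tables, given their indices, is at most $b/D$.

The image $X_\ell$ is generated from the selected tables by independent randomness. Hence $I(\Psi;X_\ell)\le b/D$, and Pinsker's inequality applies. ∎

Put $\Lambda'=\Lambda+B+N(\rho+2)\lceil\log q\rceil$.

**Lemma 4.** *Suppose that a level-$\ell$ protocol, where $\ell\ge1$, has a first long message of at most $b$ bits and later long messages of at most $\Lambda$ bits. Then there is a level-$(\ell-1)$ protocol with corresponding bounds $b+\Lambda'$ and $\Lambda$, whose success probability is smaller by at most*
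$$9\sqrt{B/K}+N/\rho+2\sqrt{(b+\Lambda')/D}.$$

*Proof.* Fix the coins so that the protocol is deterministic, and extend the strategies arbitrarily to impossible histories. Write $X=X_{\ell-1}$, $Y=Y_{\ell-1}$ and $R=R^\kappa$. Let $\omega$ be the first long message, and let $\tau$ be the $B$-bit exchange that follows it.

*Step 1: decoupling the selected table.* Independence of the tables gives $I(R;\omega\mid\kappa,Y)\le b/D$. Modify the experiment as follows. Keep the law of $(\kappa,Y,\omega)$, draw $R$ uniformly and independently, and draw the other tables from their original conditional law given these variables. Where that law is undefined, draw them arbitrarily. Generate Alice's input as before, and give $\omega$ to both players. By Pinsker's inequality, the experiment changes by at most $\sqrt{b/D}$ in total variation.

*Step 2: the null experiment.* Let $\xi_j$ be a draw from $R_j$ for every $j$, including $J$. In the null experiment Alice uses $\xi=(\xi_1,\dots,\xi_K)$ as her input. The pairs $(\xi_j,R_j)$ are independent of each other and of $\omega$. Put
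$$\Gamma=(\omega,J,\xi_{<J},R_{>J}),\qquad\beta=\sqrt{B/K}.$$
Independence and the chain rule give
$$I(\tau;\xi_J\mid R_J,\Gamma)\le\frac1K\sum_jI(\tau;\xi_j\mid\xi_{<j},R,\omega)\le\beta^2,$$
$$I(\tau;R_J\mid\xi_J,\Gamma)\le\frac1K\sum_jI(\tau;R_j\mid R_{>j},\xi,\omega)\le\beta^2.\tag{10}$$

Fix $\Gamma$, and substitute arbitrary values $u$ and $r$ for block $J$ and slab $J$. Alice's remaining blocks are drawn from $R_{>J}$. Bob's remaining data are drawn given $(\omega,\xi_{<J},r,R_{>J})$. These draws are independent, so the law of the exchange factors as
$$\Pi_{u,r}(\tau)=a_u(\tau)\,a'_r(\tau).$$
Here $a_u(\tau)$ is the probability that Alice's input is consistent with $\tau$, and $a'_r(\tau)$ is the corresponding probability for Bob. In particular, $a_u(\tau)$ depends only on $(\Gamma,u,\tau)$.

*Step 3: inserting a uniform block.* Let $h$ be the Hellinger distance, with $h(P,Q)^2=1-\sum\sqrt{PQ}$. It is a metric, its square is at most the relative entropy, and total variation is at most $\sqrt2\,h$. Write $\|\cdot\|$ for the $L^2$ norm over all random choices, including $\Gamma$.

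Take a uniform slab $r$ and two independent draws $u,u'$ from it. Independently resample a slab $r'$ from its conditional law given $u'$. By (10) and the triangle inequality,
$$\|h(\Pi_{u,r},\Pi_{u',r})\|\le2\beta,\qquad\|h(\Pi_{u',r},\Pi_{u',r'})\|\le2\beta.$$
The factorization implies
$$h(\Pi_{u,r'},\Pi_{u',r})=h(\Pi_{u,r},\Pi_{u',r'}).$$
It follows that $\|h(\Pi_{u,r'},\Pi_{u',r'})\|\le6\beta$.

The pair $(u',r')$ has the law of $(\xi_J,R_J)$. Except with probability $N/\rho$, the draws $u$ and $u'$ use different columns in every row. On that event $u$ is uniform and independent of $(\Gamma,u',r')$. Expressing total variation through the likelihood ratio gives, in the null experiment,
$$\mathbb E\Big(1-\frac{a_U(\tau)}{a_{\xi_J}(\tau)}\Big)_+\le9\beta+N/\rho,$$
where $U$ is an independent uniform block.

*Step 4: inserting $X$.* The integrand lies in $[0,1]$ and depends only on $U$ and $\Psi=(\Gamma,\xi_J,\tau)$. In the null experiment, $\Psi$ is generated from $Y$ and independent randomness, and it has at most $b+\Lambda'$ bits. Lemma 3 gives
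$$\mathbb E\Big(1-\frac{a_X(\tau)}{a_{\xi_J}(\tau)}\Big)_+\le9\beta+N/\rho+\sqrt{(b+\Lambda')/D}.\tag{11}$$

*Step 5: the new protocol.* Bob, who holds $Y$, samples the first phase of the null experiment by himself. He attaches $(\Gamma,\tau)$ to his second long message. Alice takes $\xi_{<J}$ from $\Gamma$ and puts $X$ in block $J$. She draws the later blocks from $R_{>J}$, conditioned on her input being consistent with $\tau$. If this is impossible, she chooses them arbitrarily. The players then continue the old protocol. If $\ell=1$, Bob sends nothing and simply outputs his answer.

Compare this simulation with the experiment of Step 1, keeping $\xi_J$ as an unused variable in the latter. The joint law of $X_0$, $X$, $\Gamma$, $\xi_J$ and Bob's data is the same in both. Given these variables, an exchange $\tau$ consistent with Bob's data has probability $a_X(\tau)$ in Step 1 and $a_{\xi_J}(\tau)$ in the simulation. When $a_X(\tau)>0$, Alice's later blocks have the same conditional law in both. The total variation distance is therefore the left side of (11). Adding the loss from Step 1 proves the lemma. ∎

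**Completing the proof.** Apply Lemma 4 $L$ times, starting from $b=\Lambda$. Throughout,
$$b+\Lambda'\le(L+1)\Lambda'\le q^{w+1}=D/q.$$
At level zero there is no communication, so Bob succeeds with probability $1/2$. Hence
$$\frac23-O(1/N)\le\frac12+9L\sqrt{B/K}+L\big(N^{-2}+2q^{-1/2}\big).$$
The last term is $O(1/N)$. For large $C_0$, the inequality fails if $B<K/(10^4L^2)$. So for some good dictionary no network of such bandwidth exists, which proves Theorem 2. ∎
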